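\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Limits of Strategic Topology Switching: The Optimal Delay in Detecting Exponentially Growing Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast topology switching can reveal an exponentially growing attack, such as a destabilizing zero-dynamics attack (ZDA), on a second-order multi-agent system. All $n$ agents may misbehave, and the position errors of $m$ of them are compared with a threshold. The defender chooses a deterministic schedule of undirected topologies with dwell time at least $\tau$ and bounded weighted degrees, under which the attack-free system grows more slowly than the attack. The attack is a single real exponential with rate in a fixed interval $[\eta,\bar\eta]$, $\eta>0$, amplitude at least one, and initial deviation bounded relative to that amplitude. We show that, as $q=n/m\to\infty$, the least worst-case detection delay is $\sqrt{(\tau/\eta)\,q\,(\ln q-\ln\ln q+O(1))}$. We first prove the lower bound, which holds for every such schedule and needs no falsified initial data. We then attain it by switching periodically among trees of maximum degree three. We also determine the cost of a shorter period $p\tau$: the optimal delay is asymptotic to $\frac{q}{\eta p}\ln\frac qp+\frac{p\tau}{2}$ when $p\to\infty$ and $p\tau$ is at most the unconstrained optimal delay, and it has order $q\ln q$ for fixed $p\ge2$.
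\end{abstract}

\begin{IEEEkeywords}
Multi-agent system, topology switching, zero-dynamics attack, detection delay, dwell time, lower bound.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} the two-part paper \cite{P2,P1}, Mao, Akyol and Zhang proposed to defend a second-order multi-agent system by switching its topology periodically. Their target is the zero-dynamics attack (ZDA), an exponential input that moves the state while leaving the monitored outputs unchanged. A main message of \cite{P2} is that, with suitable topologies, one monitored agent can detect a ZDA however many agents misbehave. Detection there means that a residual is not identically zero. The paper closes by pointing to a tradeoff between the cost of switching and the time for which an attack goes unnoticed, and leaves its analysis open.

This time matters because sensors have finite accuracy. An exponentially growing attack can do great damage before a nonzero residual becomes measurable. Attacks that stay below a threshold over a finite horizon were studied, for uncertain plants, by Park et al.~\cite{Park}.

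Under a fixed topology, detectability is limited by the connectivity of the network and the number of sensors \cite{SH,PDB}. Teixeira et al.~\cite{T12} showed that modifying the system can reveal a ZDA. After \cite{P2}, Mao et al.~\cite{M20} gave detectability conditions for intermittent and cooperative ZDAs under periodic switching, and Bahrami and Jafarnejadsani \cite{BJ} combined switching with local observers. The closest quantitative work is that of Tsukamoto et al.~\cite{Ts}. They write topology design for a sampled system, with a finite-horizon constraint on attack sensitivity, as a rank-constrained optimization problem. To our knowledge, no earlier work determines how the best achievable delay grows with the size of the network.

A related literature shows that large fixed networks can be very hard to control from a few nodes \cite{PZB,Ol}, and that temporal networks can be much easier \cite{Li}. Our lower bound combines polynomial approximation with a dimension count, as Olshevsky \cite{Ol} does for time-invariant systems. We let the degree grow linearly from one interval to the next, an idea familiar from $hp$ approximation \cite{GB}. Our construction recovers states along a path one agent at a time, as in zero forcing \cite{MZC}.

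Let $q=n/m$ be the number of agents per monitored agent, $\tau$ the dwell time, and $\eta$ the slowest attack rate of concern. Under Assumptions~\ref{a:def} and~\ref{a:att} below, and as $q\to\infty$, we make three contributions (see Table~\ref{tab}).
\begin{itemize}
\item Against every schedule, some attack stays below the threshold for time $(1-o(1))\sqrt{(\tau/\eta)q\ln q}$.
\item An explicit periodic schedule detects every attack within time $(1+o(1))\sqrt{(\tau/\eta)q\ln q}$. The two bounds also agree in their second term.
\item We obtain the tradeoff between delay and period. It is asymptotically exact when the period tends to infinity, and exact up to a constant factor for a fixed period of at least $2\tau$.
\end{itemize}

The formula has a short explanation. To hide a signal of size $e^{\eta t}$ during one dwell interval, the attacker cancels about $2\eta t/\ln q$ derivatives of each output. Up to time $T$ this takes about $\eta T^2/(\tau\ln q)$ linear equations per monitored agent, and there are $q$ attack coefficients per monitored agent. To meet this count, the defender must make almost every measurable derivative test a new coefficient, whenever the attack starts.

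Sections II and III give the preliminaries and the problem. Section IV proves the lower bound, and Section V constructs the schedule. Section VI compares schedules, and Section VII concludes. The proofs use no result of \cite{P2,P1}.

\begin{table}
\caption{Worst-Case Detection Delay, $q=n/m\to\infty$}
\label{tab}
\centering
\begin{tabular}{ll}
\toprule
Schedule & Delay\\
\midrule
Algorithm 2 of \cite{P2}, bounded weighted degrees & $\Omega(n)$\\
Best with period $\le p\tau$, fixed $p\ge2$ & $\Theta(q\ln q)$\\
Best with period $\le p\tau$, $1\ll p\le p^*$ & $\sim\frac{q}{\eta p}\ln\frac qp+\frac{p\tau}2$\\[2pt]
Best of all & $\sim p^*\tau\sim\sqrt{\frac\tau\eta q\ln q}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Notation}
We use the maximum norm for vectors and the induced norm for matrices. A \emph{topology} is an undirected graph on $\mathbb V=\{1,\dots,n\}$ with weights $a_{ij}\ge0$. We identify it with its Laplacian, $(\mathcal Lx)_i=\sum_j a_{ij}(x_i-x_j)$. The weighted degree of agent $i$ is $d_i=\sum_j a_{ij}$, so $\|\mathcal L\|=2\max_i d_i$. The monitored agents form a set $\mathbb M$ of size $m\ge1$, and $q=n/m$.

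The constants
\[
\tau>0,\quad d>0,\quad c\ge0,\quad 0<\gamma<\eta\le\bar\eta
\]
are fixed throughout. The letter $C$ denotes a positive constant that may change from line to line. It depends only on the fixed constants, as do the constants in $O(\cdot)$ and the meaning of ``large $q$''. In particular, all estimates are uniform in $m$.

\subsection{Attack Model}
Let $z=(x,v)$ obey
\begin{equation}
\dot x=v,\quad \dot v=-cv-\mathcal Lx+u,\quad y=x_{\mathbb M}.\label{sys}
\end{equation}
The case $c=0$ is the system of \cite{P2}, and $c=1$ is that of \cite{M20}. From a starting time $\rho$ on, the attacker injects
\begin{equation}
u(t)=g\,e^{\lambda(t-\rho)},\qquad g\in\mathbb R^n,\ \lambda>0.\label{sig}
\end{equation}
Agent $i$ misbehaves if $g_i\ne0$.

\begin{definition}
The signal \eqref{sig}, together with $z(\rho)$, is a \emph{ZDA of $\mathcal L$} if $g\neq0$ and, at time $\rho$,
\begin{equation}
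v=\lambda x,\quad (\lambda^2+c\lambda)x+\mathcal Lx=g,\quad x_{\mathbb M}=0.\label{zda}
\end{equation}
\end{definition}

For a ZDA, $z(t)=z(\rho)e^{\lambda(t-\rho)}$ and $y=0$ as long as $\mathcal L$ stays active. At a coordinate where $|x_i|$ is largest, $x_i(\mathcal Lx)_i\ge0$. Hence the first two equations of \eqref{zda} determine $z(\rho)$ linearly from $g$, and
\begin{equation}
\|z(\rho)\|\le\max\{\lambda^{-1},\lambda^{-2}\}\|g\|.\label{zdab}
\end{equation}

\section{Problem Formulation}
We use three tolerances: $\kappa$ for transients, $R$ for the initial deviation, and $\epsilon$ for the sensors. They may be constants, or may vary with $q$ subject to
\begin{subequations}\label{tol}
\begin{gather}
\kappa\ge\kappa_0\triangleq\max\{\gamma,\gamma^{-1}\},\qquad e^{-q^{1/3}}\le\epsilon\le1,\\
\max\Big\{1,\frac1\eta,\frac1{\eta^2},\frac{\kappa}{\eta-\gamma}\Big\}\le R\le e^{q^{1/3}}.
\end{gather}
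\end{subequations}

\subsection{System Without Attacks}
A \emph{schedule} is a piecewise constant, right-continuous map $t\mapsto\mathcal L(t)$ on $[0,\infty)$. Let $\Phi(t,s)$ be the transition matrix of \eqref{sys} with $\mathcal L=\mathcal L(t)$.

\begin{asm}\label{a:def}
The defender chooses a deterministic schedule that is \emph{admissible}, meaning that
\begin{enumerate}
\item each topology, once activated, is kept for time at least $\tau$;
\item all weighted degrees are at most $d$;
\item $\|\Phi(t,s)\|\le\kappa e^{\gamma(t-s)}$ for $t\ge s\ge0$.
\end{enumerate}
\end{asm}

\begin{rem}
Item 3 says that switching does not itself destabilize the network as fast as the attack does. We do not require consensus. When $c=0$, the flow on $\{\sum x_i=\sum v_i=0\}$ has trace zero and preserves volume. So, contrary to \cite[Theorem 3(iii)]{P2}, no time-dependent schedule gives asymptotic consensus from every initial state. When $c>0$, our schedules do give consensus.
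\end{rem}

\subsection{System Under Attack}
The defender predicts the trajectory from the reported initial data. By linearity, the difference between the true and predicted trajectories obeys \eqref{sys} with the input \eqref{sig}. From now on $z$ and $y$ denote these differences.

\begin{asm}\label{a:att}
An \emph{attack} is a choice of $\rho$, $\lambda$, $g$ and $z(\rho)$ with
\[
\rho\ge0,\quad \lambda\in[\eta,\bar\eta],\quad \|g\|\ge1,\quad \|z(\rho)\|\le R\|g\|.
\]
The defender does not know this choice.
\end{asm}

By \eqref{zdab}, this includes every ZDA with rate in $[\eta,\bar\eta]$ and amplitude at least one.

\subsection{Detection Delay}
\begin{definition}
The \emph{delay} of an attack is
\[
\inf\{t\ge0:\|y(\rho+t)\|>\epsilon\}.
\]
The \emph{worst-case delay} of a schedule is the supremum of the delays of all attacks. We write $D^*$ for its infimum over admissible schedules, and $D_p$ for its infimum over admissible schedules with a period of at most $p\tau$.
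\end{definition}

\begin{rem}
While $\|y\|\le\epsilon$, the attacked output is also a possible attack-free output under sensor noise of size $\epsilon$. No detector that is free of false alarms at this noise level can then guarantee an alarm, whether it uses a Luenberger observer or not. Conversely, under noise of size $\epsilon/2$, comparing the measured error with $\epsilon/2$ gives no false alarms, and gives an alarm as soon as $\|y\|>\epsilon$.
\end{rem}

For $1\le p\le q$, define
\begin{equation}
\nu\triangleq\frac qp,\qquad F(p)\triangleq\frac{\nu\ln\nu}{\eta}+\frac{p\tau}{2}.\label{F}
\end{equation}
Let $p^*$ be the largest integer $p\le q$ with $F(p)\ge p\tau$.

\begin{lem}\label{l:asy}
For large $q$, we have $F(p^*)=p^*\tau+O(1)$ and
\begin{equation}
(p^*\tau)^2=\frac\tau\eta\,q\,\big(\ln q-\ln\ln q+O(1)\big).\label{pstar}
\end{equation}
For $1\le p\le p^*$, we have $F(p)\ge p\tau$, $q^{1/3}\le\nu$, $\sqrt p\le\nu$, and $\nu=O(F(p)/\ln q)$.
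\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

We will also use one bound on derivatives. Between switches, $(z,u)$ obeys a homogeneous linear equation whose matrix has norm at most $\Lambda\triangleq2d+c+1+\bar\eta$. Therefore
\begin{equation}
\|y^{(N)}(t)\|\le\Lambda^N\|(z(t),u(t))\|,\qquad N\ge0.\label{der}
\end{equation}
Derivatives at switching times are one-sided.

\section{Limits on Detection of Zero-Dynamics Attack}
This section answers the question: \emph{for how long can an attack hide, whatever topologies are used?}

\begin{thm}\label{t:low}
Let $q$ be large. Under Assumptions~\ref{a:def} and~\ref{a:att} and condition \eqref{tol}, the following hold for every admissible schedule.
\begin{description}
\item[i)] For every $\rho\ge0$, some attack starting at $\rho$ has delay at least $F(p^*)-Cq/p^*$. We may require either that $z(\rho)=0$ or that the attack be a ZDA of $\mathcal L(\rho)$.
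\item[ii)] If the schedule has a period $\Pi\le p\tau$, for an integer $1\le p\le p^*$, then some attack starting at $0$ has delay at least $F(p)-Cq/p$.
\end{description}
\end{thm}

\begin{IEEEproof}
In case i), put $p=p^*$. We take $\lambda=\eta$ and $\|g\|=1$, and write $F=F(p)$.

Divide every dwell interval into \emph{cells} with lengths in $[\tau,2\tau)$. Move the time origin to $\rho$ and discard negative times. Only the earliest cell can now be shorter than $\tau$.

\textbf{(Initial deviation)} We make $z(0)$ a linear function of $g$. In case i), either put $z(0)=0$ or use the first two equations of \eqref{zda}. In case ii), extend the schedule periodically to negative times and take the solution
\[
z(t)=\int_{-\infty}^t\Phi(t,s)\begin{bmatrix}0\\ g\end{bmatrix}e^{\eta s}\,ds.
\]
It satisfies $\|z(0)\|\le\kappa/(\eta-\gamma)$ and
\begin{equation}
z(t+\Pi)=e^{\eta\Pi}z(t).\label{floq}
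\end{equation}
In all cases $\|z(0)\|\le R$. Variation of constants gives
\[
\|(z(t),u(t))\|\le Ke^{\eta t},\qquad K\triangleq(\kappa+1)R.
\]

\textbf{(One cell)} Suppose that the derivatives of $y$ of orders $0,\dots,N-1$ vanish at the left end of a cell whose right end is $s$. By Taylor's theorem, \eqref{der}, and the inequality $\mu^N/N!\le e^\mu$ with $\mu=2\Lambda\tau\nu$, on this cell
\begin{equation}
\|y\|\le Ke^{\eta s}\frac{(2\Lambda\tau)^N}{N!}\le Ke^{\eta s+2\Lambda\tau\nu}\,\nu^{-N}.\label{cell}
\end{equation}

\textbf{(Choice of cells)} Put
\[
\Delta\triangleq\tau+\frac{2\Lambda\tau\nu+\ln\nu+\ln(K/\epsilon)}{\eta}.
\]
By \eqref{tol} and Lemma~\ref{l:asy}, $\Delta=O(\nu)$. Let $T=p\tau-\Delta$ in case i) and $T=F-\Delta$ in case ii). In both cases $T\le F-\Delta$ and $T=F-O(\nu)>2\tau$.

Let $s_0>s_1>\cdots$ be the right ends of the cells that end by time $T$. Then $s_0>T-2\tau$ and $s_j\le T-j\tau$. Keep the cells with $j<p$. In case i) they cover $[0,s_0]$, because $s_j>0$ forces $j<p$. In case ii) they cover either $[0,s_0]$ or $[s_0-\Pi,s_0]$.

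\textbf{(Dimension count)} At the left end of cell $j$, require the derivatives of $y$ of order less than
\[
N_j\triangleq\Big\lfloor\frac{\eta\,(F-(j+1)\tau)}{\ln\nu}\Big\rfloor
\]
to vanish. We have $N_j\ge0$ because $F\ge p\tau$. By \eqref{F},
\[
\sum_{j=0}^{p-1}N_j\le\frac{\eta p}{\ln\nu}\Big(F-\frac{(p+1)\tau}2\Big)=q-\frac{\eta\tau p}{2\ln\nu}.
\]
We have thus imposed fewer than $mq=n$ homogeneous linear equations on $g$. If $p=p^*$, the subtracted term exceeds one, so there is also room for the $m$ equations $x_{\mathbb M}(0)=0$ of a ZDA. Choose a solution with $\|g\|=1$.

Since $F-j\tau\ge s_j+\Delta$,
\begin{align*}
N_j\ln\nu&\ge\eta(s_j+\Delta-\tau)-\ln\nu\\
&=\eta s_j+2\Lambda\tau\nu+\ln(K/\epsilon).
\end{align*}
By \eqref{cell}, $\|y\|\le\epsilon$ on every kept cell. In case ii), \eqref{floq} extends this bound to all earlier times. The delay is therefore at least $s_0=F-O(\nu)$.
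\end{IEEEproof}

\begin{rem}
The count uses only the dimension of the space of vectors $g$. If the attacker controls just a prescribed set of $k$ agents, the theorem holds with $k/m$ in place of $q$ throughout.
\end{rem}

\begin{rem}
Item 3 of Assumption~\ref{a:def} affects only the constant in the lower bound. Without it, an attack with $z(0)=0$ and $\|g\|=1$ still satisfies $\|(z,u)\|\le e^{\Lambda t}$. The proof of i), with $\Lambda$ in place of $\eta$ in the estimates and in \eqref{F}, gives a delay of at least $(1-o(1))\sqrt{(\tau/\Lambda)q\ln q}$.
\end{rem}

\section{Attack Detection Algorithm}
We now attain these bounds. Fix an integer $2\le p\le p^*$. The construction has a small parameter $\delta$, which will be chosen in terms of the fixed constants. In this section and in Appendices B--E, the constants $C$ do not depend on $\delta$. The constants $B,B'$ and the meaning of ``large $q$'' may depend on it.

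\subsection{Topologies}
Divide time into \emph{slots} of length $\tau$. Divide the agents into $m$ groups of size $\lfloor q\rfloor$ or $\lceil q\rceil$, each containing one monitored agent.

In each slot, every group is arranged as a path that starts at its monitored agent and has weights in $\{\delta,\delta^2\}$. The last agents of consecutive groups are joined by links of weight $\delta^2$. The result is a tree of maximum degree three, and a path if $m=1$.

The first $\ell+2$ agents $o_0,o_1,\dots,o_{\ell+1}$ of a group's path form its \emph{head}, where $\ell$ is specified below. The links of a head have a common weight. We call $i$ the \emph{level} of $o_i$. The only neighbor of $o_0$ is $o_1$, and the only neighbors of $o_i$, $1\le i\le\ell$, are $o_{i-1}$ and $o_{i+1}$.

\begin{lem}\label{l:adm}
For small enough $\delta$, every such schedule is admissible, and item 3 of Assumption~\ref{a:def} holds with $\kappa_0$. If $c>0$, the attack-free system reaches consensus.
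\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Switching Sequence}
If $p<400$, let the head be the whole group in a fixed order, and let its weight alternate between $\delta^2$ and $\delta$. The period is $2\tau$.

If $p\ge400$, we use short heads whose members carry information from the other agents. Put $\theta\triangleq2\ln\nu/\eta$ (for every $p$), and
\begin{gather*}
U\triangleq\lfloor\sqrt p\rfloor,\qquad H\triangleq U-9,\\
G\triangleq\Big\lceil\frac q{2HU}\Big\rceil,\quad G'\triangleq\Big\lfloor\frac{U^2\tau}{2\theta}\Big\rfloor,\quad \ell\triangleq G+G'.
\end{gather*}
The inequality $F(p)\ge p\tau$ means $\eta\tau p\le2\nu\ln\nu$. Hence
\begin{equation}
G'\le\frac\nu2\le G\le\frac\nu2\Big(1+\frac C{\sqrt p}\Big)+1.\label{G}
\end{equation}
For large $q$, we have $\ell\le400\nu$ in both constructions.

In each group, set aside three disjoint ordered \emph{teams} of $\ell+1$ unmonitored agents, numbered $0,1,2$. Their members are called \emph{carriers}. This is possible because $3\ell+4\le6G+4\le6q/440+10$. A team is \emph{active} when it occupies levels $1,\dots,\ell+1$ of the head, always in the same order.

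At most $q\le2HUG$ unmonitored agents of the group remain. Partition them into \emph{batches} $\mathbb B(j,r)$ of at most $2H$ agents, where $1\le j\le G$ and $r$ is taken modulo $U$.

A \emph{round} consists of $U$ consecutive slots, numbered $0,\dots,U-1$. The following number will count the rounds in which level $i$ is informative:
\begin{equation}
W_i\triangleq\Big\lfloor\frac{(G+1-i)\theta}{U\tau}+\frac U2\Big\rfloor+2.\label{W}
\end{equation}
For $1\le j\le G$, write $j'\triangleq2G+1-j$. We claim that
\begin{subequations}\label{Wp}
\begin{align}
&W_i\ge2\quad\text{for }1\le i\le\ell,\label{Wa}\\
&W_j<U\ \Rightarrow\ j'\le\ell\ \text{ and }\ W_j+W_{j'}\ge U.\label{Wb}
\end{align}
\end{subequations}
Indeed, \eqref{Wa} follows from $G'\theta\le U^2\tau/2$. If $j\le G-G'$, then $(G+1-j)\theta>U^2\tau/2$ and $W_j\ge U$. So $W_j<U$ implies $j>G-G'$, that is, $j'\le\ell$. Finally, $(G+1-j)+(G+1-j')=1$ gives $W_j+W_{j'}\ge U$.

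\begin{algorithm}
\caption{Round $r$ in One Group, $p\ge400$}
For $1\le j\le G$, assign $\mathbb B(j,r)$ to level $j$. If $W_j<U$, also assign $\mathbb B(j,r-W_j)$ to level $j'$\;
For $k=0,1,2$, activate team $k$ in slots $2k$ and $2k+1$, with head weights $\delta^2$ and $\delta$ respectively\;
For $k=6,\dots,U-1$, activate team $k\bmod3$ in slot $k$, with head weight $\delta$\;
Distribute the batch of each level $i$ over $H$ ordered pairs $(b,b')$, one for each $k=9,\dots,U-1$, leaving unused places empty. Link the level-$i$ carrier of team $k\bmod 3$, with weight $\delta$, to $b$ in slot $k-2$ and to $b'$ in slot $k-1$\;
In each slot, continue the head through the rest of the group so that the agents linked in Line 4 are adjacent. Give the new links weight $\delta^2$\;
\end{algorithm}

Algorithm~1 specifies the rounds. By \eqref{Wp}, the batches assigned in one round are distinct. Team $k\bmod3$ is inactive in slots $k-2$ and $k-1$. So in each slot the links of Line 4 form a matching disjoint from the head, and Line 5 is feasible. The period is $U^2\tau\le p\tau$.

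\subsection{Detection Guarantee}
Consider an attack that stays below the threshold for time $T$. Move the time origin to $\rho$, so that the slots and rounds have an arbitrary phase. Dividing by $\|g\|\ge1$, we may assume that
\begin{equation}
\|g\|=1,\quad\|z(0)\|\le R,\quad\|y\|\le1\text{ on }[0,T].\label{norm}
\end{equation}
Define
\[
h\triangleq\frac g{\lambda^2+c\lambda},\quad \xi\triangleq x-he^{\lambda t},\quad w\triangleq\dot x-\lambda x.
\]
Here $he^{\lambda t}$ is a response of uncoupled agents to the attack, and $w$ filters the attack out. Within each slot, \eqref{sys} gives
\begin{align}
\ddot\xi+c\dot\xi&=-\mathcal Lx,\label{xi}\\
\ddot w+c\dot w&=-\mathcal Lw,\label{w}\\
w=\dot\xi-\lambda\xi,\quad \dot w&=-\mathcal Lx-(c+\lambda)\dot\xi.\label{wxi}
\end{align}
The functions $x$, $\xi$ and $\dot\xi$ are continuous across switches.

The next three lemmas assume \eqref{norm}, small $\delta$ and large $q$. The first says that a new level becomes readable every $\theta$ units of time.

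\begin{lem}\label{l:read}
There is a constant $B\ge1/\eta$ such that, with $t_i\triangleq B\nu+i\theta$,
\begin{equation}
\|\xi(t)\|,\ \|\dot\xi(t)\|\le C\delta e^{\lambda t}\quad\text{for }t\ge t_0.\label{apr}
\end{equation}
Moreover, for $0\le i\le\ell$ and on every slot contained in $[t_i,T]$,
\begin{equation}
|w_{o_i}(t)|,\ |\dot w_{o_i}(t)|\le e^{-\nu}e^{\lambda t}.\label{read}
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

A change of the head weight tests the members of the head themselves.

\begin{lem}\label{l:cal}
Suppose that two consecutive slots contained in $[t_\ell,T]$ have the same head, with different weights. Then $|h_{o_i}|\le C\delta$ for $0\le i\le\ell+1$.
\end{lem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Each reading of a carrier then tests two further agents, through its position and its velocity. This factor of two is needed for the sharp constant.

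\begin{lem}\label{l:probe}
Let $p\ge400$. Suppose that $|h_o|\le C\delta$ for the monitored agent and for every carrier $o$ of a group. If a round is contained in $[t_i,T]$, then $|h_b|\le C\delta$ for every $b$ in the batch assigned to level $i$ in that round.
\end{lem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\begin{thm}\label{t:up}
There is a $\delta>0$, depending only on the fixed constants, with the following property. Let $q$ be large and $2\le p\le p^*$. Under Assumption~\ref{a:att} and condition \eqref{tol}:
\begin{description}
\item[i)] The schedule above is admissible and has a period of at most $p\tau$. If $c>0$, it achieves consensus in the absence of attacks.
\item[ii)] Its worst-case delay is at most
\[
F(p)+O\Big(\frac qp+\frac{F(p)}{\sqrt p}\Big).
\]
\end{description}
\end{thm}

\begin{IEEEproof}
\emph{Proof of i):} This follows from Lemma~\ref{l:adm} and the construction.

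\emph{Proof of ii):} We choose $T$ within the stated bound and show that \eqref{norm} implies $\|h\|\le C\delta$. Since $\|h\|\ge(\bar\eta^2+c\bar\eta)^{-1}$, this is a contradiction once $\delta$ is fixed small enough.

Case One ($p<400$): Take $T=t_0+q\theta+3\tau$. In every group $\ell\le q$, so $[t_\ell,T]$ contains two consecutive slots. Lemma~\ref{l:cal} gives $\|h\|\le C\delta$. Also $T=O(q\ln q)=O(F(p)/\sqrt p)$.

Case Two ($p\ge400$): Take
\[
T=t_0+(G+1)\theta+\frac{U^2\tau}2+3U\tau.
\]
By \eqref{G} and $\sqrt p\le\nu$, this is at most $F(p)+O(\nu+F(p)/\sqrt p)$. By \eqref{W}, $T-t_i\ge(W_i+1)U\tau$. Thus \emph{the last $W_i$ rounds completed by time $T$ lie in $[t_i,T]$}.

Let $\bar r$ be the last completed round. By \eqref{Wa}, it lies in $[t_\ell,T]$. Line 2 and Lemma~\ref{l:cal} give $|h_o|\le C\delta$ for all carriers and monitored agents.

Now fix a batch $\mathbb B(j,r)$, and let $\alpha\in\{0,\dots,U-1\}$ be congruent to $\bar r-r$ modulo $U$.
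\begin{itemize}
\item If $\alpha<W_j$, the batch is assigned to level $j$ in round $\bar r-\alpha$. This is one of the last $W_j$ rounds.
\item If $\alpha\ge W_j$, then $W_j<U$, and the batch is assigned to level $j'$ in round $\bar r-(\alpha-W_j)$. By \eqref{Wb}, $\alpha-W_j<W_{j'}$, so this is one of the last $W_{j'}$ rounds.
\end{itemize}
In both cases Lemma~\ref{l:probe} applies. Hence $\|h\|\le C\delta$.
\end{IEEEproof}

\begin{cor}\label{c:main}
Under Assumptions~\ref{a:def} and~\ref{a:att} and condition \eqref{tol}, as $q\to\infty$,
\begin{equation}
D^*=\sqrt{\frac\tau\eta\,q\,\big(\ln q-\ln\ln q+O(1)\big)}.\label{main}
\end{equation}
The same formula holds for $D_p$ when $p\ge p^*$. For $2\le p\le p^*$,
\begin{equation}
1-\frac C{\ln q}\le\frac{D_p}{F(p)}\le1+\frac C{\ln q}+\frac C{\sqrt p}.\label{trade}
\end{equation}
\end{cor}
\begin{IEEEproof}
Theorems~\ref{t:low} and~\ref{t:up} and Lemma~\ref{l:asy} give \eqref{trade}. They also give
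\[
p^*\tau-O(q/p^*)\le D^*\le D_{p^*}\le p^*\tau+O(q/p^*).
\]
Squaring and using \eqref{pstar} yields \eqref{main}. For $p\ge p^*$, we have $D^*\le D_p\le D_{p^*}$.
\end{IEEEproof}

\section{Examples}
\subsection{Commensurate Dwell Times}
Algorithm 2 of \cite{P2} uses a connected topology whose Laplacian eigenvalues are distinct. It keeps this topology for at least $P/2$, where $P$ is a common period of its $n-1$ oscillatory modes.

The frequencies of these modes are distinct positive multiples of $2\pi/P$. If the weighted degrees are at most $d$, the frequencies are at most $\sqrt{2d}$. Hence the dwell time is at least $\pi(n-1)/\sqrt{2d}$.

When $m<n$, any nonzero $x$ with $x_{\mathbb M}=0$ defines a ZDA through \eqref{zda}, and this ZDA is invisible for the whole dwell interval. The worst-case delay is therefore at least linear in $n$. With one monitored agent, Theorem~\ref{t:up} reduces it to order $\sqrt{n\ln n}$.

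\subsection{Short Periods}
Two alternating paths satisfy the difference-graph condition of \cite[Theorem 1]{P2} with $m=1$ if all their weights differ, as in our construction for $p<400$. By \eqref{trade}, no admissible schedule with a bounded period has worst-case delay $o(n\ln n)$, and that construction attains order $n\ln n$.

For fixed $0<\beta\le1$ and $p\sim\beta p^*$, Corollary~\ref{c:main} gives
\[
D_p\sim\tfrac12(\beta+\beta^{-1})D^*.
\]

\subsection{Switching Cost and Sensor Cost}
For large $q$, halving the optimal delay takes about four times as many monitored agents, or switching four times as often. Improving the sensor accuracy from a constant to $e^{-q^{1/3}}$ does not change \eqref{main}. Even under the best schedule, some attack signal grows by a factor $\exp((1-o(1))\sqrt{\eta\tau q\ln q})$ before it is seen.

\section{Conclusion}
For single exponential attacks and admissible deterministic schedules, we have determined the tradeoff between switching cost and undetected duration raised in \cite{P2}:
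\begin{itemize}
\item the optimal delay is asymptotic to $\sqrt{(\tau/\eta)q\ln q}$;
\item it is attained by a periodic schedule whose period is about as long as the delay;
\item shorter periods raise the delay according to \eqref{trade}.
\end{itemize}

The results are asymptotic, and we have not optimized the constants in the error terms. The construction assumes continuous measurements and the freedom to link any two agents. For $c=0$, it keeps the attack-free growth rate below any prescribed $\gamma\in(0,\eta)$, but we do not prove that the disagreement stays bounded. It also uses up to $p$ different topologies. Whether a bounded number of topologies can attain \eqref{main} remains open.

\appendices
\section{Proof of Lemma~\ref{l:asy}}
The function $F(p)-p\tau$ is strictly decreasing on $[1,q]$. For large $q$, it is positive at $\sqrt q$ and negative at $\sqrt q\ln q$. Let $p_0$ be its zero, so that $p^*=\lfloor p_0\rfloor$ and
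\[
\eta\tau p_0^2=2q\ln(q/p_0).
\]
The location of $p_0$ gives $\ln(q/p_0)\sim\frac12\ln q$, and hence $p_0^2=\Theta(q\ln q)$. Substituting this back gives
\[
2\ln(q/p_0)=\ln q-\ln\ln q+O(1),
\]
which proves \eqref{pstar}.

The derivative $F'(p)=\tau/2-q(1+\ln(q/p))/(\eta p^2)$ is bounded on $[p_0-1,p_0]$. Thus $F(p^*)=p^*\tau+O(1)$.

For $p\le p^*$, monotonicity gives $F(p)\ge p\tau$. The other claims follow from $\nu\ge q/p_0=\Theta(\sqrt{q/\ln q})$ and $F(p)\ge\nu\ln\nu/\eta$.

\section{Proof of Lemma~\ref{l:adm}}
Take $\delta\le\min\{1/2,d/3,\gamma^2/6\}$, and also $\delta<c^2/12$ if $c>0$. The weighted degrees are at most $3\delta\le d$, and $\|\mathcal L\|\le6\delta\le\gamma^2$.

In the coordinates $(x,v/\gamma)$, the maximum-norm matrix measure of the attack-free system is at most
\[
\max\{\gamma,\ \|\mathcal L\|/\gamma-c\}\le\gamma.
\]
Changing coordinates back gives $\|\Phi(t,s)\|\le\kappa_0e^{\gamma(t-s)}$.

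For $c>0$, use the standard substitution $\hat x=x+2v/c$. Without attacks,
\begin{align*}
\dot x_i&=\tfrac c2(\hat x_i-x_i),\\
\dot{\hat x}_i&=\big(\tfrac c2-\tfrac{2d_i}c\big)(x_i-\hat x_i)+\tfrac2c\textstyle\sum_j a_{ij}(x_j-\hat x_i).
\end{align*}
Since $d_i<c^2/4$, this is a first-order consensus system on a strongly connected graph with $2n$ nodes. Its transition matrix over a slot is positive and stochastic. Only finitely many such matrices occur, so the spread of $(x,\hat x)$ contracts geometrically. Hence $x_i-x_j\to0$ and $v\to0$.

\section{Proof of Lemma~\ref{l:read}}
\subsection{The Bound on $\xi$}
The pair $(\xi,\dot\xi)$ solves \eqref{sys} with input $-\mathcal Lhe^{\lambda t}$, whose norm is at most $C\delta e^{\lambda t}$. By Lemma~\ref{l:adm},
\[
\|(\xi,\dot\xi)(t)\|\le\kappa_0(R+C)e^{\gamma t}+C\delta e^{\lambda t}.
\]
Since $\ln R\le\nu$ and $\lambda\ge\eta>\gamma$, the first term is at most $\delta e^{\lambda t}$ for $t\ge B\nu$, provided that $B$ is large. This proves \eqref{apr}. In particular,
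\begin{equation}
\|(z(t),u(t))\|\le Ce^{\lambda t},\qquad t\ge t_0.\label{size}
\end{equation}

\subsection{An Interpolation Inequality}
Let $f$ be smooth on an interval of length $\tau$, with $|f|\le1$ and $|f^{(2J)}|\le M$, where $J\ge1$. We claim that
\begin{equation}
|f^{(j)}|\le C^J\Big(j!+\frac M{J!}\Big),\qquad0\le j\le J.\label{interp}
\end{equation}
Let $N=2J$, and let $Q$ be the Taylor polynomial of $f$ of degree $N-1$ at the left end. On the interval,
\[
|f^{(j)}-Q^{(j)}|\le\frac{M\tau^{N-j}}{(N-j)!},\qquad|Q|\le S\triangleq1+\frac{M\tau^N}{N!}.
\]
Apply Lagrange's formula to $Q$ at $N+1$ equally spaced nodes that include both ends. At every complex point within distance $\tau$ of the interval,
\[
|Q|\le S\sum_{k=0}^N\frac{(2N)^N}{k!\,(N-k)!}=S\frac{(4N)^N}{N!}\le S(4e)^N.
\]
Cauchy's estimate gives $|Q^{(j)}|\le j!\,\tau^{-j}(4e)^NS$ on the interval. Since $j!/N!\le1/(N-j)!\le1/J!$, the claim follows.

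\subsection{Reading the Head}
Fix a slot in $[t_i,T]$. Put $f=x_{o_0}$ and $J=\max\{2\ell+2,\lceil\nu\rceil\}$, so that $\nu\le J\le C\nu$. By \eqref{der} and \eqref{size}, we may take $M=C\Lambda^{2J}e^{\lambda t}$ for any $t$ in the slot.

For $j\le2i+2$, we have $j!\le J^{2i+2}\le e^{C\nu}\nu^{2i}$. Also $J!\ge(\nu/e)^\nu$. Hence \eqref{interp} gives
\begin{equation}
|f^{(j)}(t)|\le e^{C\nu}\big(\nu^{2i}+\nu^{-\nu}e^{\lambda t}\big),\quad j\le2i+2.\label{fj}
\end{equation}

Let $\omega\ge\delta^2$ be the head weight. We have $w_{o_0}=\dot f-\lambda f$, and \eqref{w} gives
\begin{align*}
w_{o_1}&=w_{o_0}+\omega^{-1}(\ddot w_{o_0}+c\dot w_{o_0}),\\
w_{o_{k+1}}&=2w_{o_k}-w_{o_{k-1}}+\omega^{-1}(\ddot w_{o_k}+c\dot w_{o_k})
\end{align*}
for $1\le k\le\ell$. By induction, $w_{o_i}$ and $\dot w_{o_i}$ are linear combinations of $f,\dots,f^{(2i+2)}$. The absolute values of the coefficients sum to at most $(1+\lambda)(3+(1+c)\delta^{-2})^i$. As $i\le400\nu$, \eqref{fj} yields
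\[
|w_{o_i}(t)|,\ |\dot w_{o_i}(t)|\le e^{B'\nu}\big(\nu^{2i}+\nu^{-\nu}e^{\lambda t}\big),
\]
where $B'>0$ does not depend on $B$.

Enlarge $B$ so that $\eta B\ge B'+2$. For $t\ge t_i$, we then have $e^{\lambda t}\ge e^{(B'+2)\nu}\nu^{2i}$, so the first term is at most $e^{-2\nu}e^{\lambda t}$. For large $q$, the second term satisfies the same bound. This proves \eqref{read}.

\section{Proof of Lemma~\ref{l:cal}}
Let $s$ be the switching time between the two slots. At time $s$, put $X_0=x_{o_0}-x_{o_1}$ and
\[
X_i=2x_{o_i}-x_{o_{i-1}}-x_{o_{i+1}},\qquad1\le i\le\ell.
\]
By \eqref{wxi}, the jump of $\dot w_{o_i}$ at $s$ has magnitude $(\delta-\delta^2)|X_i|$. Applying \eqref{read} on both sides of $s$ gives
\[
|X_i|\le4\delta^{-1}e^{-\nu}e^{\lambda s},\qquad0\le i\le\ell.
\]
Also $|x_{o_0}(s)|\le1\le e^{-\nu}e^{\lambda s}$. Summing the second differences twice, we obtain for $0\le i\le\ell+1$
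\[
|x_{o_i}(s)|\le\big(1+4(\ell+1)^2\delta^{-1}\big)e^{-\nu}e^{\lambda s}\le\delta e^{\lambda s}.
\]
The last inequality holds for large $q$ because $\ell\le400\nu$. Since $he^{\lambda s}=x(s)-\xi(s)$, the lemma follows from \eqref{apr}.

\section{Proof of Lemma~\ref{l:probe}}
By the hypothesis and \eqref{apr}, the monitored agent and all carriers of the group have positions bounded by $C\delta e^{\lambda t}$ for $t\ge t_0$.

Consider the pair $(b,b')$ with index $k$ in Line 4 of Algorithm~1. Let $o$ be its carrier, and let $t'$ be the start of slot $k-2$. If a place in the pair is empty, read the corresponding value $h_b$ or $h_{b'}$ as zero.

In slots $k-3$ and $k$, the agent $o$ is at level $i\le\ell$ of the head. Its neighbors are carriers or the monitored agent, so $|(\mathcal Lx)_o|\le C\delta^2e^{\lambda t}$. For large $q$, we have $e^{-\nu}\le\delta^2$. Thus \eqref{read} and \eqref{wxi} bound first $\dot\xi_o$, and then $\xi_o$, by $C\delta^2e^{\lambda t}$ in these two slots. By continuity,
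\begin{equation}
|\xi_o|,\ |\dot\xi_o|\le C\delta^2e^{\lambda t'}\quad\text{at times }t'\text{ and }t'+2\tau.\label{ends}
\end{equation}

In slot $k-2$, the agent $o$ is linked to $b$ with weight $\delta$, and its other links have weight $\delta^2$. By \eqref{xi}, \eqref{apr} and \eqref{size},
\begin{equation}
\big|\ddot\xi_o+c\dot\xi_o-\delta h_be^{\lambda t}\big|\le C\delta^2e^{\lambda t}.\label{load}
\end{equation}
The same holds in slot $k-1$ with $b'$ in place of $b$.

Let $\psi_1(s)=1$ and $\psi_2(s)=\int_0^se^{cs'}ds'$. Both satisfy $\ddot\psi=c\dot\psi$. With $\xi_o$ evaluated at $t'+s$, both therefore satisfy
\[
\int_0^{2\tau}\psi\,(\ddot\xi_o+c\dot\xi_o)\,ds=\Big[\psi\dot\xi_o+(c\psi-\dot\psi)\xi_o\Big]_0^{2\tau}.
\]
Insert \eqref{ends} and \eqref{load}, and divide by $\delta e^{\lambda t'}$. For $j=1,2$, this gives
\[
\Big|h_b\int_0^\tau\psi_je^{\lambda s}ds+h_{b'}\int_\tau^{2\tau}\psi_je^{\lambda s}ds\Big|\le C\delta.
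\]
The four coefficients are bounded by $C$. Since $\dot\psi_2\ge1$, their determinant is
\[
\int_0^\tau\!\!\int_\tau^{2\tau}\big(\psi_2(s')-\psi_2(s)\big)e^{\lambda(s+s')}\,ds'\,ds\ge\tau^3.
\]
Hence $|h_b|,|h_{b'}|\le C\delta$.

\end{document}
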